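# How Much Rank Does Temporal Smoothing Cost? Sharp Bounds for Video Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The VISTA method of Sun, Hua, Ren, Zou, Sun and Chen completes a video of total electron content (TEC) maps by combining a low-rank penalty on each frame with a quadratic penalty on differences between frames. Its authors observed that the second penalty raises the rank. We determine how large this effect can be. Measure the singular values of the filled-in frames in units of the low-rank penalty, and let $\ell$ be the smoothing length. If there are $K$ nonzero singular values, with mean $s>1$, then the ranks of the fitted frames add up to at most $6K\psi(s)$, where $\psi(s)=\operatorname{arsinh}(s/2\ell)/\operatorname{arsinh}(1/2\ell)$. This holds at every stationary point, for all dimensions and missingness patterns. Explicit videos attain $K\psi(s)/3$. We also find the exact worst case over all smoothing weights. For missing patches that drift along latitude bands, we bound the rank of each frame from the observed data alone. This yields an operating rank, independent of the size of the video, above which every second-order stationary point is globally optimal.

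## 1 Introduction

### 1.1 Introduction to Temporal Smoothing of TEC Maps

TEC maps describe the ionosphere and are used to correct satellite positioning. They are measured by ground receivers, so the oceans leave large holes, and these holes move as the Earth turns. Completing each map separately fills them poorly. Sun et al. [16] therefore proposed to complete the maps jointly.

Let $X_1,\dots,X_T$ be $m\times n$ frames observed on index sets $\Omega_t$, and let $Y_1,\dots,Y_T$ be complete auxiliary frames. Write $P_\Omega$ for the projection that sets the entries outside $\Omega$ to zero, and put

$$f(M)=\frac12\sum_{t=1}^T\|P_{\Omega_t}(X_t-M_t)\|_F^2+\frac{\lambda_2}{2}\sum_{t=2}^T\|M_t-M_{t-1}\|_F^2+\frac{\lambda_3}{2}\sum_{t=1}^T\|Y_t-M_t\|_F^2 .$$

VISTA fits $M_t=A_tB_t^\top$, with factors that have $r$ columns, by minimizing

$$F(A,B)=f(M)+\frac{\lambda_1}{2}\sum_{t=1}^T\big(\|A_t\|_F^2+\|B_t\|_F^2\big).\tag{1}$$

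The default operating rank is $r=\min(m,n)$. With this choice, minimizing (1) is equivalent to the convex problem

$$\min_M\ f(M)+\lambda_1\sum_{t=1}^T\|M_t\|_*,\tag{2}$$

where $\|\cdot\|_*$ is the nuclear norm. We assume $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$.

### 1.2 The Rank Inflation Problem

In [16], temporal smoothing raises the average rank of the imputed maps from 72 to 98.5 on a quiet day, and from 85 to 104 on a storm day. The explanation offered there is that $\lambda_2$ weakens the shrinkage due to $\lambda_1$. We ask **how much rank temporal smoothing can create**. The answer determines whether the fit can be stored, or computed, with a small $r$. The algorithm of [16] ends with an extra thresholding step. We study the products $A_tB_t^\top$ before that step, since these are what $r$ must accommodate.

Fix a stationary point of (1). Put $N_t=\operatorname{rank}M_t$ and call $N=\sum_tN_t$ the *total rank*. Define the *filled-in frames*

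$$Z_t=P_{\Omega_t}(X_t)+P_{\Omega_t^\perp}(M_t)+\lambda_3Y_t .$$

The *pooled spectrum* $s_1\ge\dots\ge s_K>0$ lists the nonzero singular values of all the matrices $Z_t/\lambda_1$. We set $s_j=0$ for $j>K$. For complete frames the pooled spectrum depends only on the data. Otherwise it also depends on the imputed entries.

Without temporal smoothing, a solution of (2) is obtained by soft-thresholding $Z_t$, so $N=\#\{j:s_j>1\}$. We look for the rule that replaces this count. Put

$$a=1+\lambda_3,\qquad \ell=\sqrt{\lambda_2/a},\qquad \gamma=2\operatorname{arsinh}\frac1{2\ell},$$

so that $a+2\lambda_2=2\lambda_2\cosh\gamma$. Define $\psi(s)=s$ for $0\le s\le1$, and

$$\psi(s)=\frac{\operatorname{arsinh}(s/2\ell)}{\operatorname{arsinh}(1/2\ell)}\qquad(s\ge1).\tag{3}$$

Our main result is the following. *If each filled-in frame has $k$ nonzero singular values, all equal to $s\lambda_1$ with $s>1$, then the worst-case average rank $N/T$ lies between $k\psi(s)/3$ and $6k\psi(s)$.*

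The factor $\psi(s)$ tends to one as $\lambda_2\to0$. It is close to $s$ when $s\ll\ell$, and close to $2\ell\log(s/\ell)$ when $s\gg\ell\gg1$.

### 1.3 Literature Review on Rank Bounds

The soft-thresholding rule underlies softImpute [12] and its alternating version [9]. For general nuclear-norm penalized least squares, McRae [13] proved that the solution has rank at most $1.1$ times the true rank, provided that the restricted isometry constant and the relative noise level sum to at most $1/16$. For a long complete video, the quadratic part of $f$ has isometry constant close to $2\lambda_2/(a+2\lambda_2)$. This exceeds $1/4$ for the weights recommended in [16]. Our bounds need no isometry condition. Work on dynamic matrix recovery such as [17] imposes the rank as a constraint, so it does not address this question.

The closest results concern scalar equations. Brezis [4] showed that variational problems with an $L^1$ penalty can have compactly supported solutions. Caflisch, Osher, Schaeffer and Tran [7, (3.5)] bounded the size of the support by the integral of the forcing over it. Theorem 2.4 is a matrix version of that bound, and its proof adapts the sign test of Kato [10] and Brezis and Strauss [5]. Bounds of this kind are linear in $s$. The logarithmic regime of Theorem 2.5 needs a different argument, because the singular vectors change between frames and scalar comparison is unavailable. Our main new tool is a weighted determinant inequality, Lemma 2.2.

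For the factorization of a single matrix, the absence of spurious second-order points has been characterized in [18, 15, 14]. For general objectives with condition number $\kappa$ and a solution of rank $r^*$, the operating rank needed is of order $r^*\kappa^2$. Section 4 obtains order $k\sqrt\kappa$, up to a logarithm, for VISTA with a bounded number of latitude bands. The hypotheses differ: our $k$ is the rank of the data, and the low rank of the solution is part of the conclusion.

## 2 Methodology

We first describe the stationary points. Section 2.2 develops the weighted inequality, and Section 2.3 states the rank bounds. All proofs are in the Supplement.

### 2.1 Stationary Points of VISTA

Set $M_0=M_1$ and $M_{T+1}=M_T$. The negative gradient of $f$ with respect to $M_t$ is

$$G_t=Z_t-(a+2\lambda_2)M_t+\lambda_2(M_{t-1}+M_{t+1}).\tag{4}$$

The following balancing property is standard; see [11].

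**Lemma 2.1.** *At a stationary point of (1), each $M_t$ has a compact singular value decomposition $U_t\Sigma_tV_t^\top$ with*

$$G_tV_t=\lambda_1U_t,\qquad G_t^\top U_t=\lambda_1V_t.\tag{5}$$

*The factors $A_t$ and $B_t$ have the same kernel, of dimension $r-N_t$.*

Our rank bounds use only (5). They therefore cover saddle points and local minima, at every operating rank.

### 2.2 Description of the Weights

Testing (4) against $U_tV_t^\top$ charges each singular value of $Z_t$ in proportion to its size. To charge large ones less, we test against a subgradient of the weighted norm $M\mapsto\|C_t^{1/2}M\|_*$.

**Lemma 2.2.** *Let $C_1,\dots,C_T$ be positive definite $m\times m$ matrices, with $C_0=C_1$ and $C_{T+1}=C_T$. Suppose that*

$$C_{t-1}+C_{t+1}\preceq2(\cosh\gamma)^2\,C_t\qquad(1\le t\le T).\tag{6}$$

*At any stationary point there are matrices $J_t$ of rank $N_t$, with all nonzero singular values equal to one, such that*

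$$\lambda_1\sum_{t:N_t>0}N_t\det(U_t^\top C_tU_t)^{1/(2N_t)}\le\sum_t\langle J_t,C_t^{1/2}Z_t\rangle.\tag{7}$$

Suppose that $s_j$ belongs to frame $t_j$ and has left singular vector $x_j$. Given numbers $b_j\ge0$, we choose

$$C_t=\Big(I+\sum_j\frac{b_j\,x_jx_j^\top}{\cosh\gamma(t-t_j)}\Big)^{-1}.\tag{8}$$

This damps the direction $x_j$ near time $t_j$. The individual weights are combined by parallel addition [2], which preserves (6) whatever the angles between the $x_j$. The price of one weight is

$$\mathcal I(b)=\sum_{\tau\in\mathbb Z}\log\Big(1+\frac b{\cosh\gamma\tau}\Big).$$

**Lemma 2.3.** *Let $0\le\nu<1$, and choose $b_j\ge0$ for each $j$ with $s_j>\nu$. Every stationary point with $N\ge1$ satisfies*

$$N\exp\Big(-\frac1{2N}\sum_{s_j>\nu}\mathcal I(b_j)\Big)\le\nu N+\sum_{s_j>\nu}\frac{s_j}{\sqrt{1+b_j}}.\tag{9}$$

The singular vectors no longer appear in (9), so it remains only to choose the numbers $b_j$.

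### 2.3 Theoretical Properties of the Total Rank

The first result holds uniformly in the smoothing weight.

**Theorem 2.4.** *At every stationary point of (1) with $N\ge1$,*

$$\frac{s_1+\dots+s_N}{N}>1.\tag{10}$$

*Moreover, in terms of the observed data alone,*

$$N\le\frac a{\lambda_1^2}\sum_t\big(\|P_{\Omega_t}X_t\|_F^2+\lambda_3\|Y_t\|_F^2\big).\tag{11}$$

Without smoothing, the $N$th singular value must exceed the threshold. With smoothing, the mean of the first $N$ must still exceed it. So increasing $\lambda_2$ cannot switch off the low-rank penalty. The next theorem gives the dependence on $\lambda_2$.

**Theorem 2.5.** *The following hold at every stationary point of (1), for all $m,n,T,r$ and all missingness patterns.*

*(a) If $K\ge1$ and $\bar s=(s_1+\dots+s_K)/K$, then*

$$N\le6K\,\psi(\bar s).$$

*(b) For every $0\le\nu<1$,*

$$N\le\frac1{1-\nu}\sum_{s_j>\nu}\psi(s_j)\Big(3+2\log\frac{s_j}{\psi(s_j)}\Big).$$

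Part (a) is the upper bound announced in Section 1.2. Part (b) is suited to noisy frames, since singular values below $\nu\lambda_1$ cost nothing, however many there are.

## 3 Worst-Case Studies

### 3.1 Description of the Design

We test the bounds on videos that can be analyzed exactly. The frames are complete and diagonal, $Y_t=0$, and $r=m=n$. Then $Z_t=X_t$, and all global minimizers of (1) have the same products $M_t$.

### 3.2 Results from the Worst-Case Studies

For $x>1$, let $\operatorname{odd}(x)$ be the largest odd integer strictly below $x$. It satisfies $\operatorname{odd}(x)\ge\max(1,x-2)\ge x/3$.

**Theorem 3.1.** *Fix a list $s_1\ge\dots\ge s_K>0$ with $s_1>1$.*

*(a) There is a video with this pooled spectrum whose global minimizers have total rank $\max\{j:s_1+\dots+s_j>j\}$ for all sufficiently large $\lambda_2$.*

*(b) Fix any $\lambda_2>0$ and any assignment $j\mapsto t_j$ of the list to frames, and put $X_t=\lambda_1\sum_{j:t_j=t}s_je_je_j^\top$. The optimal $M_t$ are diagonal. If $s_j\le1$, their $j$th diagonal entry is always zero. If $s_j>1$ and $t_j$ is at distance at least $\psi(s_j)$ from both ends, that entry is nonzero in exactly $\operatorname{odd}(\psi(s_j))$ consecutive frames centered at $t_j$.*

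By (a), the rule (10) is the exact worst case over $\lambda_2$ for every spectrum. In (b), place $k$ values equal to $s$ in every frame and let $T\to\infty$. The average rank approaches $k\operatorname{odd}(\psi(s))\ge k\psi(s)/3$. Hence Theorem 2.5(a) is sharp up to an absolute constant, simultaneously in $k$, $s$ and $\lambda_2$.

In this design a singular value occupies at least $2h+1$ frames exactly when $s$ exceeds

$$S_h=\frac{\sinh\gamma(h+\frac12)}{\sinh(\gamma/2)}.$$

Table 1 lists these thresholds. Its first two values of $\lambda_2$ are used in [16].

| $\lambda_2$ | 3 frames | 5 frames | 7 frames |
|---|---|---|---|
| 0.05 | 23 | 505 | 11087 |
| 0.2 | 8 | 55 | 377 |
| 1 | 4 | 11 | 29 |
| $\to\infty$ | 3 | 5 | 7 |

*Table 1. Exact thresholds $S_1,S_2,S_3$ for $\lambda_3=0$.*

Theorem 2.4 bounds the average rank independently of $\lambda_2$. No such bound holds for individual frames.

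**Proposition 3.2.** *For every $\ell\ge2$ there is a complete video with $\operatorname{rank}X_t\le1$ and $\|X_t\|_{\rm op}\le6\lambda_1$ whose optimal fit has average rank below $6$, and has a frame of rank at least $\log_2\ell-1$.*

## 4 Results for Moving Patches

To choose $r$ in advance, we need a bound on each frame that does not involve imputed entries. Suppose that the rows are partitioned into $p$ *bands* and that, in each frame, all rows of a band are observed in the same columns. These columns may change arbitrarily with time. Complete frames have $p=1$. A rectangular hole drifting along a parallel has $p=2$.

Let $\mu$ be the smallest eigenvalue of the Hessian of $f$, and assume $\mu>0$. This holds if $\lambda_3>0$, or if every pixel is observed at least once. We always have $\lambda_3\le\mu\le a$, and $\mu=a$ for complete frames. Define $\gamma_\mu>0$ by $\mu=2\lambda_2(\cosh\gamma_\mu-1)$. For $0<\theta<\gamma_\mu$, put

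$$\theta'=\frac{\theta+\gamma_\mu}2,\qquad\delta=\mu-2\lambda_2(\cosh\theta'-1),\qquad Q=\frac{5(a+2\lambda_2)}{\delta}\sqrt{p\coth(\theta'-\theta)}.$$

Let $D_t=P_{\Omega_t}(X_t)+\lambda_3Y_t$, and let $D_t^g$ be its submatrix on band $g$.

**Theorem 4.1.** *At every stationary point of (1), and for every $t$,*

$$\operatorname{rank}M_t\le\#\big\{(\tau,g,i):\ \sigma_i(D_\tau^g)>\lambda_1Q^{-1}e^{\theta|t-\tau|}\big\}.\tag{12}$$

**Corollary 4.2.** *Suppose that every $D_\tau^g$ satisfies $\sigma_1\le s\lambda_1$ and $\sigma_{k+1}\le\lambda_1/Q$, where $s\ge1$. Then all frames of all stationary points have rank at most*

$$R=pk\Big(1+\frac2\theta\log(Qs)\Big).$$

*If $r>R$, every stationary point of (1) with positive semidefinite Hessian gives the unique solution of (2). For $\theta=\gamma_\mu/2$ and $\kappa=(a+4\lambda_2)/\mu$, we have $R=O\big(pk\sqrt\kappa\log(2p\kappa s)\big)$.*

The hypothesis holds, for example, when the underlying full frames satisfy $\operatorname{rank}X_t+\operatorname{rank}Y_t\le k$ and $\|X_t\|_{\rm op}+\lambda_3\|Y_t\|_{\rm op}\le s\lambda_1$. This is because, within a band, the mask only sets columns to zero.

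For complete frames the leading constant is optimal. As $s\to\infty$ we have $R\sim(2k/\theta)\log s$, and $\theta$ can be arbitrarily close to $\gamma$. Theorem 3.1(b) produces frames of rank $k\operatorname{odd}(\psi(s))\sim(2k/\gamma)\log s$.

Theorem 4.1 also says something about arbitrary masks. By (4), any stationary point remains stationary when its imputed entries are treated as observed. Applying (12) to this complete problem and summing over $t$ gives

$$N\le\sum_{j:\,Qs_j>1}\Big(1+\frac2\theta\log(Qs_j)\Big)\qquad(0<\theta<\gamma),\tag{13}$$

with $Q$ computed for $p=1$ and $\mu=a$. Thus, for fixed $\lambda_2$, the extra logarithm in Theorem 2.5(b) can be removed by lowering the noise threshold to $1/Q$.

## 5 Conclusion

In the worst case, temporal smoothing multiplies the rank of frames with singular values $s\lambda_1$ by a factor of order $\psi(s)$. Over all smoothing weights, it replaces the thresholding rule of softImpute by the running-mean rule (10). For drifting patches and low-rank data, the default $r=\min(m,n)$ can be replaced by a rank that does not depend on the size of the video.

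Three points are not settled here. First, we do not know whether the logarithm in Theorem 2.5(b) can be removed uniformly in $\lambda_2$. Second, for fixed $s$ and large $\ell$, the largest rank of a single frame is located only between order $\log\ell$ and order $\ell\log\ell$. Third, Corollary 4.2 describes the objective, and does not assert that the alternating algorithm of [16] reaches a second-order point.

## Supplement: Proofs of the Theoretical Results

### A.1 Proof of Lemma 2.1

Drop the index $t$. Stationarity means $GB=\lambda_1A$ and $G^\top A=\lambda_1B$. Hence $\lambda_1A^\top A=A^\top GB=\lambda_1B^\top B$.

Write this common Gram matrix as $W\Sigma W^\top$, where $W$ has orthonormal columns and $\Sigma$ is diagonal and positive. Then $A=U\Sigma^{1/2}W^\top$ and $B=V\Sigma^{1/2}W^\top$, where $U$ and $V$ have orthonormal columns. So $M=U\Sigma V^\top$, and both kernels equal $\ker W^\top$. Multiplying the two stationarity equations on the right by $W\Sigma^{-1/2}$ gives (5). ∎

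### A.2 Proof of Lemma 2.2

Put $J_t=0$ if $N_t=0$. Otherwise, dropping the index $t$, define

$$S=(\Sigma U^\top CU\Sigma)^{1/2},\qquad J=C^{1/2}U\Sigma S^{-1}V^\top .$$

Then $J^\top J=VV^\top$ and $J^\top C^{1/2}M=VSV^\top$. So $J$ has the stated singular values, and $\langle J,C^{1/2}M\rangle=\operatorname{tr}S=\|C^{1/2}M\|_*$. By (5),

$$\langle J,C^{1/2}G\rangle=\operatorname{tr}(S^{-1}\Sigma U^\top CGV)=\lambda_1\operatorname{tr}(S^{-1}\Sigma U^\top CU)=\lambda_1\operatorname{tr}(S\Sigma^{-1}).$$

The matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ is positive definite, with determinant $\det(U^\top CU)^{1/2}$. The arithmetic–geometric mean inequality for its eigenvalues gives

$$\langle J_t,C_t^{1/2}G_t\rangle\ge\lambda_1N_t\det(U_t^\top C_tU_t)^{1/(2N_t)}.\tag{14}$$

Next, use (4) and $\|J_t\|_{\rm op}\le1$, and collect the terms containing each $M_t$. With our conventions at the two ends,

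$$\sum_t\langle J_t,C_t^{1/2}(Z_t-G_t)\rangle\ge\sum_t\Big[(a+2\lambda_2)\|C_t^{1/2}M_t\|_*-\lambda_2\|C_{t-1}^{1/2}M_t\|_*-\lambda_2\|C_{t+1}^{1/2}M_t\|_*\Big].$$

The map $C\mapsto\|C^{1/2}M\|_*=\operatorname{tr}(M^\top CM)^{1/2}$ is concave and increasing in the semidefinite order. Therefore (6) implies

$$\|C_{t-1}^{1/2}M_t\|_*+\|C_{t+1}^{1/2}M_t\|_*\le2\cosh\gamma\,\|C_t^{1/2}M_t\|_* .$$

Since $a+2\lambda_2=2\lambda_2\cosh\gamma$, every bracket above is nonnegative. Together with (14), this proves (7). ∎

### A.3 Proof of Lemma 2.3

Use the weights (8), with $j$ ranging over the indices that have $s_j>\nu$. Put $c_j(t)=\cosh\gamma(t-t_j)$.

*The weights satisfy (6).* The ridge regression formula gives

$$x^\top C_tx=\min_\alpha\Big\{\Big\|x-\sum_j\alpha_j\sqrt{b_j}\,x_j\Big\|^2+\sum_jc_j(t)\alpha_j^2\Big\}.$$

Insert the minimizer for time $t$ into the expressions for times $t\pm1$. This gives upper bounds on $x^\top C_{t\pm1}x$. They remain valid at the ends, because $c_j(1)\le c_j(0)$ and $c_j(T)\le c_j(T+1)$. Since $c_j(t-1)+c_j(t+1)=2\cosh\gamma\,c_j(t)$, we obtain $C_{t-1}+C_{t+1}\preceq2\cosh\gamma\,C_t$, which implies (6).

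*The left side of (7).* As $C_t\preceq I$, eigenvalue interlacing gives $\det(U_t^\top C_tU_t)\ge\det C_t$. Write $C_t^{-1}=I+EE^\top$, where $E$ has columns $\sqrt{b_j/c_j(t)}\,x_j$. Hadamard's inequality gives

$$\det C_t^{-1}=\det(I+E^\top E)\le\prod_j\big(1+b_j/c_j(t)\big).$$

Apply the arithmetic–geometric mean inequality over $t$, with weights $N_t/N$. The left side of (7) is then at least $\lambda_1N\exp\big(-\sum_j\mathcal I(b_j)/(2N)\big)$.

*The right side of (7).* Expand $Z_t$ in its singular value decomposition. The part with singular values at most $\nu\lambda_1$ contributes at most $\nu\lambda_1\|J_t\|_*=\nu\lambda_1N_t$. Each remaining term contributes at most $\lambda_1s_j\|C_{t_j}^{1/2}x_j\|$. Since $C_{t_j}\preceq(I+b_jx_jx_j^\top)^{-1}$, this is at most $\lambda_1s_j/\sqrt{1+b_j}$. Dividing by $\lambda_1$ proves (9). ∎

### A.4 Proof of Theorem 2.4

Take the inner product of (4) with $U_tV_t^\top$ and use (5):

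$$\langle U_tV_t^\top,Z_t-aM_t\rangle\ge\lambda_1N_t+\lambda_2\big(2\|M_t\|_*-\|M_{t-1}\|_*-\|M_{t+1}\|_*\big).$$

The last term sums to zero over $t$, so

$$\lambda_1N\le\sum_t\langle U_tV_t^\top,Z_t-aM_t\rangle.\tag{15}$$

By von Neumann's trace inequality, $\langle U_tV_t^\top,Z_t\rangle$ is at most the sum of the $N_t$ largest singular values of $Z_t$. Hence $\lambda_1N+a\sum_t\|M_t\|_*\le\lambda_1(s_1+\dots+s_N)$, which gives (10).

For (11), note that $Z_t-aM_t=P_{\Omega_t}(X_t-M_t)+\lambda_3(Y_t-M_t)$. Two applications of Cauchy–Schwarz to (15) give

$$\lambda_1^2N\le\sum_t\|Z_t-aM_t\|_F^2\le a\sum_t\big(\|P_{\Omega_t}(X_t-M_t)\|_F^2+\lambda_3\|Y_t-M_t\|_F^2\big).$$

Expanding squares shows that the last sum is at most

$$\sum_t\big(\|P_{\Omega_t}X_t\|_F^2+\lambda_3\|Y_t\|_F^2\big)-2\sum_t\langle Z_t-aM_t,M_t\rangle .$$

By (4) and (5), $\sum_t\langle Z_t-aM_t,M_t\rangle=\lambda_1\sum_t\|M_t\|_*+\lambda_2\sum_{t\ge2}\|M_t-M_{t-1}\|_F^2\ge0$. ∎

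### A.5 Proof of Theorem 2.5

Assume $N\ge1$. We need two scalar estimates. For $s\ge1$ and $\psi=\psi(s)$, definition (3) says that $s=\sinh(\gamma\psi/2)/\sinh(\gamma/2)$. Convexity of $\sinh$ and the bounds $x\le\sinh x\le xe^x$ give

$$1\le\psi\le s,\qquad 2\log(s/\psi)\le\gamma\psi.\tag{16}$$

Next let $\beta\ge0$. Use $\cosh x\ge e^{|x|}/2$, compare the sum with an integral, and use $\log(1+e^y)\le\max(y,0)+e^{-|y|}$. This gives

$$\mathcal I(e^\beta/2)\le\log(1+e^\beta)+\frac2\gamma\int_{-\infty}^\beta\log(1+e^y)\,dy\le\beta+1+\frac{\beta^2+4}\gamma.\tag{17}$$

*(a)* Put $q=N/K$. Theorem 2.4 gives $q<\bar s$, which settles the case $\bar s\le1$. Let $\bar s>1$, write $\psi=\psi(\bar s)$, and suppose that $q>6\psi$.

Then $\bar s/\psi>6$, so (16) gives $\gamma\psi>2\log6>3.5$. Thus $q>6$ and $\gamma q>21$. Also by (16),

$$2\log(\bar s/q)<\gamma\psi-2\log6<\gamma q/6-3.5.\tag{18}$$

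Now apply (9) with $\nu=0$ and all $b_j=e^\beta/2$, where $\beta=\gamma q/2$. Its right side is at most $\sqrt2\,K\bar s\,e^{-\beta/2}$. Taking logarithms and using (17),

$$2\log\frac{\bar s}q\ge\beta-\log2-\frac{\mathcal I(e^\beta/2)}q\ge\frac{\gamma q}4-\frac\gamma2-\log2-\frac1q-\frac4{\gamma q}>\frac{\gamma q}6-1.1 .$$

This contradicts (18).

*(b)* Since $e^{-x}\ge1-x$, inequality (9) implies

$$(1-\nu)N\le\sum_{s_j>\nu}\Big(\frac{\mathcal I(b_j)}2+\frac{s_j}{\sqrt{1+b_j}}\Big).$$

Fix $j$, and write $\psi=\psi(s_j)$ and $L=\log(s_j/\psi)\ge0$. If $L\le1$, take $b_j=0$. The summand is then $s_j\le3\psi$.

If $L>1$, take $b_j=e^{2L}/2$. Here $s_j>1$, so (16) gives $\psi\ge1$ and $2/\gamma\le\psi/L$. By (17), the summand is at most

$$L+\tfrac12+\psi(L+1/L)+\sqrt2\,\psi\le\psi(2L+3).\qquad∎$$

### A.6 Proof of Theorem 3.1

Rescale so that $\lambda_1=1$. For a diagonal entry with data $z_t$, let $\xi$ minimize

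$$\sum_t\Big(\frac a2\xi_t^2-z_t\xi_t+|\xi_t|\Big)+\frac{\lambda_2}2\sum_{t\ge2}(\xi_t-\xi_{t-1})^2.\tag{19}$$

Put $(H\xi)_t=(a+2\lambda_2)\xi_t-\lambda_2(\xi_{t-1}+\xi_{t+1})$, with the same conventions at the ends as for $M$. The optimality condition is $z_t-(H\xi)_t\in\partial|\xi_t|$. Assembling these scalar solutions gives diagonal matrices with $G_t\in\partial\|M_t\|_*$. They form the unique solution of the strictly convex problem (2).

*(a)* Let $T=\max\{j:s_1+\dots+s_j>j\}$. Put $s_t$ in entry $(1,1)$ of $X_t$ for $t\le T$, and put any remaining values in other diagonal entries of $X_1$.

Consider (19) for the first entry as $\lambda_2\to\infty$. Comparison with $\xi=0$ shows that $\xi$ and $\lambda_2\sum(\xi_t-\xi_{t-1})^2$ stay bounded. Every limit point is therefore constant, and it minimizes (19) among constants. Its value is $(\bar z-1)/a>0$, where $\bar z=(s_1+\dots+s_T)/T$. So $N\ge T$ for large $\lambda_2$, while (10) gives $N\le T$.

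*(b)* Consider one entry, and shift time so that $z_0=s$ and $z_t=0$ otherwise. If $s\le1$, then $\xi=0$ is optimal. Let $s>1$, and choose $h\ge0$ with $S_h<s\le S_{h+1}$. This is equivalent to $2h+1=\operatorname{odd}(\psi(s))$.

Since $S_{h+1}-S_h=2\cosh\gamma(h+1)$, we can write

$$s=S_h+2\eta\cosh\gamma(h+1),\qquad0<\eta\le1 .$$

Define

$$v(\tau)=\frac{\cosh\gamma(h+\frac12-\tau)}{\cosh(\gamma/2)}+2\eta\tanh(\gamma/2)\,\sinh\gamma(h+1-\tau).$$

Put $\xi_t=(v(|t|)-1)/a$ for $|t|\le h+1$, and $\xi_t=0$ otherwise. Then $\xi_t>0$ for $|t|\le h$, and $\xi_{\pm(h+1)}=0$.

We use the identities $v(\tau-1)+v(\tau+1)=2\cosh\gamma\,v(\tau)$ and $2(\lambda_2/a)\sinh\gamma=\coth(\gamma/2)$. They give $(H\xi)_t=-1$ for $1\le|t|\le h$, and

$$(H\xi)_0=-1+\frac{\lambda_2}a\big(v(-1)-v(1)\big)=-1+S_h+2\eta\cosh\gamma(h+1)=s-1 .$$

At $|t|=h+1$ we have $-(H\xi)_t=\lambda_2\xi_h=\eta\in(0,1]$. Further out, $(H\xi)_t=0$. So the optimality condition holds at every $t$. ∎

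### A.7 Proof of Proposition 3.2

Again let $\lambda_1=1$. Let $j^*$ be the largest integer with $3\cdot4^{j^*}\le\ell^2$, and index the frames by $0,\dots,3\cdot2^{j^*}$. For $0\le j\le j^*$, put $X_t=6e_{j+1}e_{j+1}^\top$ on the block $2^j\le t<2^{j+1}$. All other frames are zero. The average rank is below $6$ by (10).

Fix $j$, put $b=2^j$, and let $\xi$ solve (19) for entry $j+1$. We have $\xi\ge0$, because taking the positive part does not increase (19).

Define $\varphi$ by $\varphi_t=0$ for $t\le0$ and by prescribing its second differences $\Delta\varphi_t=\varphi_{t+1}-2\varphi_t+\varphi_{t-1}$. These equal $2$ on $[0,b)$, $-4$ on $[b,2b)$, $2$ on $[2b,3b)$, and zero elsewhere. Then $\varphi$ is symmetric about $(3b-1)/2$, positive on $[1,3b-2]$ and zero elsewhere. Its increments are at most $2b$ in absolute value, so $\varphi\le3b^2\le\ell^2$.

On the support of $\varphi$,

$$\big(H\varphi/\lambda_2\big)_t=\varphi_t/\ell^2-\Delta\varphi_t\le z_t-1\le(H\xi)_t .$$

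If $\varphi/\lambda_2-\xi$ had a positive maximum, it would be attained on this support, and $H(\varphi/\lambda_2-\xi)$ would be positive there. This contradicts the display. Hence $\xi_1\ge\varphi_1/\lambda_2>0$ for every $j$, and $\operatorname{rank}M_1=j^*+1\ge\log_2\ell-1$. ∎

### A.8 Proof of Theorem 4.1

We use exponential weights in the manner of Combes and Thomas [8] and Agmon [1].

Suppose that (12) fails at time $t$. Pad the left singular vectors counted in (12) with zeros, so that they lie in $\mathbb R^m$. Some unit vector $u$ in the column space of $M_t$ is orthogonal to all of them. Write $u=\sum_gu_g$, with $u_g$ supported on band $g$. Each padded vector lies in a single band, so

$$\|D_\tau^\top u_g\|\le\lambda_1Q^{-1}e^{\theta|\tau-t|}\|u_g\|\qquad\text{for all }\tau,g.\tag{20}$$

Fix $g$, and put $x_\tau=D_\tau^\top u_g$ and $y_\tau=M_\tau^\top u_g$. Let $\Pi_\tau$ be the diagonal projection onto the columns observed in band $g$ at time $\tau$. Then $G_\tau^\top u_g=x_\tau-(H_gy)_\tau$, where

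$$(H_gy)_\tau=(\Pi_\tau+\lambda_3I)y_\tau+\lambda_2(2y_\tau-y_{\tau-1}-y_{\tau+1}).$$

This operator is the Hessian of $f$ on one row of the band, so $H_g\succeq\mu I$. By (5),

$$\langle y_\tau,G_\tau^\top u_g\rangle=\lambda_1u_g^\top U_\tau\Sigma_\tau U_\tau^\top u_g\ge0 .$$

Thus $\langle y_\tau,(H_gy)_\tau\rangle\le\langle y_\tau,x_\tau\rangle$ for every $\tau$.

Multiply this by $w_\tau^2$, where $w_\tau=e^{-\theta'|\tau-t|}$, and sum over $\tau$. Writing $wy$ for the sequence $(w_\tau y_\tau)$, we get

$$\langle wy,H_g(wy)\rangle-\lambda_2\sum_{\tau<T}(w_{\tau+1}-w_\tau)^2\langle y_\tau,y_{\tau+1}\rangle\le\langle wy,wx\rangle .$$

Since $(w_{\tau+1}-w_\tau)^2=2(\cosh\theta'-1)w_\tau w_{\tau+1}$, the left side is at least $\delta\|wy\|^2$. Together with (20), this gives

$$\delta\|wy\|\le\|wx\|\le\lambda_1Q^{-1}\sqrt{\coth(\theta'-\theta)}\,\|u_g\|.$$

We have $\lambda_2e^{\theta'}\le2\lambda_2\cosh\gamma_\mu\le a+2\lambda_2$ and $\delta\le a$. Therefore

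$$\|G_t^\top u_g\|\le\|wx\|+\big(a+2\lambda_2+2\lambda_2e^{\theta'}\big)\|wy\|\le\frac{4(a+2\lambda_2)}\delta\|wx\|\le\frac{4\lambda_1}{5\sqrt p}\|u_g\|.$$

Summing over the bands and using $\sum_g\|u_g\|\le\sqrt p$ gives $\|G_t^\top u\|\le4\lambda_1/5$. But $u$ lies in the column space of $U_t$, so (5) gives $\|G_t^\top u\|=\lambda_1$. This is a contradiction. ∎

### A.9 Proof of Corollary 4.2

A triple counted in (12) has $i\le k$ and $|t-\tau|<\theta^{-1}\log(Qs)$. There are at most $R$ such triples.

The optimality claim follows from the usual argument for rank-deficient factorizations [6, 3]. If $r>R$, Lemma 2.1 gives a unit vector $z$ with $A_tz=B_tz=0$. For unit vectors $u$ and $v$, replace $A_t$ by $A_t+\varepsilon uz^\top$ and $B_t$ by $B_t+\varepsilon vz^\top$. This changes $F$ by

$$\varepsilon^2(\lambda_1-u^\top G_tv)+O(\varepsilon^4).$$

A positive semidefinite Hessian therefore forces $\|G_t\|_{\rm op}\le\lambda_1$. With (5), this says that $G_t\in\lambda_1\partial\|M_t\|_*$ for every $t$. So $M$ solves (2), and the solution is unique because $\mu>0$.

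Finally, let $\theta=\gamma_\mu/2$. From $\mu=4\lambda_2\sinh^2(\gamma_\mu/2)$ we get $\sinh(\gamma_\mu/2)\ge\kappa^{-1/2}$. Since $\kappa\ge1$, this implies $\gamma_\mu\ge\kappa^{-1/2}$. Convexity of $\sinh$ gives $\delta=\mu-4\lambda_2\sinh^2(3\gamma_\mu/8)\ge7\mu/16$. Also $\coth(\gamma_\mu/4)\le1+4\sqrt\kappa$. Hence $Q=O(\sqrt p\,\kappa^{5/4})$, which gives the stated order of $R$. ∎
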